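# BRIM: A Shuffler That Pads and Drops Is as Powerful as a Trusted Curator

Claude

*Autonomous unpublished manuscript*

## Abstract

The FLAME framework for federated learning adds one step to the shuffle model of differential privacy: the shuffler pads every dimension with dummy values to a fixed size. That step was introduced to make an amplification proof go through. We ask whether it changes what can be computed privately. The answer depends on what happens when a dimension overflows. If the surplus is forwarded, then a protocol that resists collusion by all other users is a local protocol. If the surplus is dropped at random, so that the size really is fixed, then every finite mechanism of the curator model can be emulated in one round, with the same $\epsilon$ and an arbitrarily small loss in $\delta$ and accuracy. Privacy holds against an unbounded analyzer that controls all users but one and lets them send arbitrary messages. The indexes seen by the shuffler are independent of the data. The shuffler needs no knowledge of the mechanism, and its dummies may all equal zero. The cost is polynomial in the number of users, the formula size of the mechanism and the inverse error. For example, private selection among $D$ options takes $O(\log D)$ users, while one-round robust shuffle protocols need $\Omega(\sqrt D)$.

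## Introduction

The shuffle model (Bittau et al. 2017; Cheu et al. 2019; Erlingsson et al. 2019) replaces the trusted curator of differential privacy by a party that only permutes messages. When no user colludes with the analyzer, this loses essentially nothing (Bitansky et al. 2025). With a minority of semi-honest colluders, two rounds suffice (Beimel et al. 2020). With one round and a large coalition, the model is exponentially weaker than the curator model (Cheu and Ullman 2021). When all other users collude, it is just the local model.

The shuffler of FLAME (Liu et al. 2021) does slightly more than permute. Users send pairs of an index and an encrypted value. The shuffler reads the indexes and adds dummies until each dimension holds $n_p$ values. Liu et al. use this *dummy padding* to combine amplification by subsampling with amplification by shuffling. They do not say what happens when a dimension receives more than $n_p$ values. That can occur as soon as $n_p$ is below the number of users, as it is in their experiments. The symmetric way to keep the size fixed is to retain $n_p$ of the values at random.

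However, such a shuffler no longer treats users additively. One user's message can evict another's, and the analyzer cannot undo the eviction. This raises our question: *does a fixed size per dimension give anything that anonymity does not?* We show that it closes the whole gap to the curator model. Our contributions are as follows.

- We formalize the fixed-size shuffler in a framework called BRIM. Padding alone leaves only the power of the local model against a full coalition. So does dropping alone, if no user overflows a dimension single-handedly (Proposition 1).
- We show that one dimension filled to the brim multiplies secret bits (SS-Gate). Whatever the other users send, the dimension reveals only one of two bits of an honest user, as in oblivious transfer (Theorem 2).
- We build from these gates a one-round protocol for any curator mechanism, private against $n-1$ malicious users (SS-Curator, Theorems 1 and 3). It has perfect index privacy.
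- We obtain exponential improvements over the robust shuffle model for selection and parity learning (Corollary 1).

This is a feasibility result, and the polynomials involved are large. All proofs are in the Appendix.

## Preliminaries

Bit strings are vectors over $\mathbb F_2$, and $(1,x)$ is the vector $x$ with a 1 prepended. Distances between distributions are in total variation. Formulas use XOR, AND and constants.

### The Curator and Local Models

**Definition 1.** A mechanism $\mathcal M$ on $n$-tuples is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$ for all events $E$ and all $X,X'$ that differ in one entry.

In the curator model, one party sees $X$ and runs $\mathcal M$. In the non-interactive local model, each user's message must by itself be $(\epsilon,\delta)$-DP in that user's input. We call $\mathcal M$ *finite* if its inputs, coins and output are bit strings of fixed lengths. Its *size* is the total size of formulas that compute the output bits from the inputs and coins, plus the number of input and coin bits. Every finite mechanism has such formulas.

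### Encoding and Hashing Properties

We use two known results.

**Lemma 1** (Ishai and Kushilevitz 2002). Let $f$ have $k\le S$ input bits and formulas of total size $S$. There is a matrix $G(r)$ with $k+1$ columns and $\mathrm{poly}(S)$ rows, whose entries are polynomials of degree at most 2 in $\mathrm{poly}(S)$ bits $r$, with the following properties. The vector $G(r)(1,x)$ determines $f(x)$ for every $r$. For uniform $r$, its distribution depends on $x$ only through $f(x)$.

**Lemma 2** (Leftover hash lemma; Håstad et al. 1999). Let $W$ be a random vector that takes each value with probability at most $\gamma$. Let $H$ be an independent, uniformly random linear map into $\mathbb F_2^h$. Then $(H,H(W))$ is within $\sqrt{2^h\gamma}$ of $H$ paired with an independent uniform vector.

## BRIM Framework

**Parties.** There are $n\ge2$ users, a shuffler and an analyzer. Each user sends, once, a finite multiset of pairs $(j,y)$. Here $j\in[d]$ is an index and $y\in\{0,\dots,b-1\}$ is a value, with $b\ge2$. Different users may run different randomizers. There is no shared or public randomness. We write $N$ for the size $n_p$ of FLAME, and $\omega$ for the law of a dummy value.

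**Definition 2** (Fixed-size shuffler). Suppose dimension $j$ receives $L$ values. If $L\le N$, the shuffler adds $N-L$ independent samples from $\omega$. If $L>N$, it keeps a uniformly random $N$ of the $L$ messages. It treats dimensions independently and gives the analyzer the $d$ resulting multisets.

**Trust Separation.** As in FLAME, the shuffler sees who sends which indexes but sees no values. The analyzer sees the values of each dimension but no identities. We require privacy against the largest possible coalition of users.

**Definition 3.** A protocol is *$(\epsilon,\delta)$-DP under full collusion* if, for every user $i$ and every fixed choice of messages by the other users, the analyzer's view is $(\epsilon,\delta)$-DP as a function of the input of user $i$.

By averaging, this covers any mixture of honest, absent and malicious users, even if the analyzer knows all their coins.

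**Security Assumptions.** The shuffler follows Definition 2 and does not collude with the analyzer. Values are ideal symbols of the alphabet, so a colluding user cannot mark a message and recognize it later. An implementation by encryption must therefore re-randomize ciphertexts and restrict plaintexts to the alphabet. We work with the per-dimension multisets on which the privacy analysis of FLAME is based. Unlike the protocols of FLAME, ours let a user send the same index many times.

**Main Result.**

**Theorem 1.** Let $\mathcal M$ be a finite $(\epsilon,\delta)$-DP mechanism of size $S$, and let $0<\eta<1$. There is $P=\mathrm{poly}(n,S,1/\eta)$ such that the following holds whenever $\omega(1)\le1/P$ and $N\ge bP$. Some one-round protocol with at most $P$ dimensions has these properties.

1. *Accuracy.* If all users are honest, the output is within $\eta$ of $\mathcal M(X)$.
2. *Privacy against the analyzer.* The protocol is $(\epsilon,\delta+(1+e^\epsilon)\eta)$-DP under full collusion.
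3. *Privacy against the shuffler.* The joint law of the indexes sent by honest users does not depend on $X$. In an honest run, the indexes and the output together are within $\eta$ of the indexes and an independent sample of $\mathcal M(X)$.

The condition on $\omega$ holds for $b=2$ with all dummies equal to 0. It also holds for the uniform blanket of $b$-ary randomized response (Balle et al. 2019), from which FLAME draws its dummies, once $b\ge P$. Part 3 gives the strongest index privacy in the sense of Liu et al., $\nu=1$. It also covers a shuffler that sees the published output, as the shuffler of FLAME does.

**Limitation of Padding or Dropping Alone.** Theorem 1 uses both halves of Definition 2.

**Proposition 1.** Suppose that either (a) the shuffler pads but forwards all messages of an overfull dimension, or (b) it drops but never pads, and no honest user sends more than $N$ values to one dimension. Then every protocol that is $(\epsilon,\delta)$-DP under full collusion can be simulated exactly in the non-interactive local model with the same $(\epsilon,\delta)$.

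## Multiplication by Overflow (SS-Gate)

**Intuition.** Let the dummies be 0, and suppose a dimension already holds $N-1$ ones. Two users each add a zero if their secret bit, $\beta_1$ or $\beta_2$, equals 1. A single zero just takes the place of the dummy. Two zeros cause an overflow, which most likely evicts a one. So the number of ones is most likely $N-1-\beta_1\beta_2$.

**Challenge.** The product must be masked, and the mask must survive an attack. Each user therefore adds a long random block in which the number of ones has a secret parity $s$. An attacker who leaves room in the dimension learns $s$. An attacker who fills it exactly with ones learns $s+\beta$. We must show that no other load or composition reveals both.

**SS-Gate Protocol.** A *gate* occupies one dimension. Every user $i$ has a *load bit* $\beta_i$ and a *mask bit* $s_i$. One designated user also holds a *switch* $a\in\{0,1\}$. The gate should output
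$$a\qquad\text{and}\qquad a\prod_i\beta_i+\sum_i s_i\pmod 2. \tag{1}$$
Unless we say otherwise, the switch is the constant 1 and a user's pair $(\beta,s)$ is $(1,0)$. A user who holds a non-constant switch always uses the pair $(1,0)$ in that gate. In particular, a user can *publish* a bit by making it the switch of a separate gate.

Let $\pi(1)=1/2$ and $\pi(y)=1/(2(b-1))$ for $y\ne1$. Let $R$ be a parameter, and put $F=N+1-n(R+1)$.

> **Algorithm 1: SS-Gate**
> 1. Each user $i$ sends a *block* of $R$ independent samples from $\pi$, conditioned on the number of ones having parity $s_i$.
> 2. Each user with $\beta_i=1$ sends one extra 0.
> 3. The holder of the switch sends $F$ copies of the value $a$.
> 4. The analyzer counts the number $C$ of ones. It sets $\hat a=1$ if $C>N/2$ and $\hat a=0$ otherwise, and outputs $\hat a$ and $C+\hat aF \bmod 2$.

In an honest run, a dimension needs at most $n-1$ dummies and overflows by at most one message.

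**Privacy and Utility Analysis.** Consider a protocol made of $d$ gates. For $c\in\mathbb F_2^d$, the *$c$-view of user $i$* consists of the switches held by $i$ and the bits $s_{i,g}+c_g\beta_{i,g}$ for $g\in[d]$.

**Theorem 2.** Let $0<\xi\le1/4$, $R=\lceil9b/\xi^2\rceil$, $N\ge n(R+1)/\xi$ and $\omega(1)\le\xi/n$.

(a) In an honest run, each gate outputs (1) except with probability $2\xi$. The indexes sent are a function of the load bits.

(b) Fix a user $i$ and any messages of the other users. There is a simulator that first draws $c$ and then receives the $c$-view of $i$. For all gate inputs of $i$, its output is within $2d\xi$ of the analyzer's view.

The order in (b) matters. The whole attack amounts to one vector $c$, chosen independently of the user's input and coins.

## One-Time Functions (SS-Once)

**Intuition.** Gates give two tools. The first evaluates any polynomial of the users' secrets under masks, but an attacker can change the polynomial. The second lets a user hand the analyzer a function that can be evaluated at only one point.

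**Masked Polynomials.** Suppose user $j$ holds a string $w_j$ and a mask $Z_j$. Let $T(w_1,\dots,w_n)$ be an array of polynomials of degree at most 3. For each entry of $T$, use one gate per monomial, writing the zero polynomial as $1+1$. The load bit of user $j$ is the product of that user's variables in the monomial. Its mask bits are uniform, subject to summing to the corresponding entry of $Z_j$.

**Lemma 3.** The analyzer obtains $T(w_1,\dots,w_n)+\sum_jZ_j$. The $c$-view of user $i$ in these gates can be simulated exactly from $Z_i+g(w_i)$, where $g$ is an array of polynomials of degree at most 3 determined by $c$.

**Open and Sealed Fields.** A *field* is a bit string chosen by one user, its owner. An *open* field is published. A *sealed* field $v$ comes with a *seal* $p$, a fresh uniform string known to its owner. A user can *offer* a function $\varphi$ whose arguments are fields of other users and which depends on private parameters of the offering user. Its size is that of formulas in the arguments and parameters together.

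**SS-Once Protocol.** Let $v_1,\dots,v_k$ be the argument bits. The offering user applies Lemma 1 with fresh $r$ and substitutes its parameters. This gives an encoding $G_0+\sum_\alpha v_\alpha G_\alpha\in\mathbb F_2^{h'}$. It draws uniform vectors $z_1,\dots,z_k$ with sum $G_0$ and forms the *labels* $\theta_{\alpha,e}=z_\alpha+eG_\alpha$ for $e\in\{0,1\}$. The labels are transferred as follows, for each $\alpha$.

1. The offering user draws uniform $u_0,u_1\in\mathbb F_2^\Lambda$ and a uniform $h'\times\Lambda$ matrix $Q$. It publishes $Q$ and both vectors $\theta_{\alpha,e}+Qu_e$.
2. There are $\Lambda$ gates. In the $o$-th, the offering user has the pair $(u_{0,o}+u_{1,o},\,u_{0,o})$.
3. If $v_\alpha$ is open, its owner uses $v_\alpha$ as the switch of these gates. If it is sealed, its owner has the pair $(v_\alpha,p_o)$, where $p_o$ is a so far unused bit of the seal.

**Lemma 4.** Let $\Lambda\ge2h'+2\log_2(1/\zeta)$ in every offer.

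(a) The analyzer can compute $\varphi(v)$ once it knows each sealed argument and its seal.

(b) The load bits are functions of the sealed fields and of fresh coins.

(c) The $c$-view of user $i$ in all offers can be simulated from the following items:

- the open fields of $i$;
- $p+Av$ for each sealed field $v$ of $i$, where $p$ is its seal;
- one value $\varphi(v')$ for each function offered by $i$.

The matrices $A$ and the points $v'$ are determined by $c$. The error is at most $\zeta$ times the total number of argument bits offered by $i$.

## Emulating the Curator (SS-Curator)

**Intuition.** We want to evaluate a function $f(x_1,\dots,x_n)$ with $x_i\in\mathbb F_2^\ell$. With Lemma 3, the users can jointly prepare a masked table from which the encoding of Lemma 1 can be read at one input. No user knows the randomness of this table.

**Challenge.** An attacker can alter the table. The usual remedy is to prepare many copies, inspect most of them, and abort if one is wrong. Our users receive no messages, so they can neither inspect nor abort.

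Instead, each user hides the mask of the one copy that is used behind keys. These keys can be recovered only if the copies assigned to test that user were formed correctly. In such a test, all *other* users reveal their randomness, while the tested user reveals none. A wrong table then leaves the attacker uncertain about the tested user's mask, and hashing turns this uncertainty into a hidden key.

**SS-Curator Protocol.** Let $G$ encode $f$ as in Lemma 1, with $h$ rows. For $w_j=(r_j,\lambda_j)$ with $\lambda_j\in\mathbb F_2^\ell$, write $\lambda=(\lambda_1,\dots,\lambda_n)$. Define the matrix $T(w_1,\dots,w_n)$ by
$$T(w_1,\dots,w_n)(1,y)=G\Big(\sum_jr_j\Big)(1,y+\lambda)\qquad\text{for all }y\in\mathbb F_2^{n\ell}. \tag{2}$$
Its entries have degree at most 3.

There are $m$ copies, where $m$ is a power of two. Let $n'$ be the power of two with $n\le n'<2n$. Each user holds a string $q_i$. The sum $\sum_iq_i$ is read as an element $(t^*,\rho_1,\dots,\rho_m)$ of $[m]\times[n']^m$. Copy $t^*$ is the one that is used. The copies in $I_i=\{t\ne t^*:\rho_t=i\}$ are the tests of user $i$.

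> **Algorithm 2: SS-Curator, for user $i$**
> 1. Draw uniform $q_i$ and $\mu_i\in\mathbb F_2^\ell$. For each $t\in[m]$, draw uniformly:
>    - $w_{i,t}=(r_{i,t},\lambda_{i,t})$;
>    - a matrix $Z_{i,t}$ of the shape of $T$;
>    - keys $\kappa_{i,t},\kappa'_{i,t}\in\mathbb F_2^h$;
>    - a linear map $H_{i,t}$ from such matrices to $\mathbb F_2^h$.
> 2. For each $t$, take part in the evaluation of $E_t=T(w_{1,t},\dots,w_{n,t})+\sum_jZ_{j,t}$ by Lemma 3.
> 3. The open fields are $q_i$, $\sigma_i=x_i+\mu_i$ and all $H_{i,t}$. The sealed fields are all $w_{i,t}$ and all $\tau_{i,t}=\mu_i+\lambda_{i,t}$.
> 4. Write $\sigma=(\sigma_j)_j$ and $\tau_t=(\tau_{j,t})_j$. For each $t$, offer these functions of the other users' fields:
> $$\mathsf{Test}_{i,t}=\kappa_{i,t}+H_{i,t}\big(Z_{i,t}+T(w_{1,t},\dots,w_{n,t})\big),$$
> $$\mathsf{Use}_{i,t}=\kappa'_{i,t}+Z_{i,t}(1,\sigma+\tau_t).$$
> 5. Offer a function $\mathsf{Open}_i$ of $(q_j)_{j\ne i}$. Its output, filled with zeros to a fixed length, consists of:
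>    - $w_{i,t}$, its seal and $Z_{i,t}$, for each $t\notin I_i\cup\{t^*\}$;
>    - $\tau_{i,t^*}$ and its seal;
>    - $K_i=\kappa'_{i,t^*}+\sum_{t\in I_i}\kappa_{i,t}$.

All five steps are local computations, and the user sends the messages of all gates at once.

**Privacy Analysis.**

**Theorem 3.** Let $f$ have formulas of total size at most $S$, with $S\ge n\ell$. For suitable parameters, SS-Curator uses $\mathrm{poly}(n,S,1/\eta)$ gates and has these properties.

(a) Correct gate outputs determine $f(x)$.

(b) The joint law of the load bits does not depend on $x$.

(c) For every $i$ and $c$, there is a simulator that chooses $x'_{-i}$ without seeing $x_i$ and then receives $f(x_i,x'_{-i})$. For every $x_i$, its output is within $\eta/2$ of the $c$-view of $i$.

Theorem 1 follows by letting $f$ run $\mathcal M$ on the XOR of coins supplied by the users.

## Evaluations

Our comparison is analytic. In *selection*, users hold independent samples from a distribution on $\{0,1\}^D$, and the goal is a coordinate whose mean is within $1/100$ of the largest. In *agnostic parity learning*, they hold labeled examples of $D$ bits, and the goal is a parity whose error is within $1/100$ of the best. We ask for $(1,n^{-2})$-DP and success probability $0.99$.

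**Corollary 1.** With the fixed-size shuffler and under full collusion, one round solves selection with $O(\log D)$ users and $\mathrm{poly}(D)$ communication. It solves agnostic parity learning with $O(D)$ users and $2^{O(D)}$ communication.

**Comparison with Other Models.** The table lists the number of users needed. The lower bounds are quoted from Cheu and Ullman (2021).

| Model | Rounds | Colluding users | Selection | Parity |
|---|---|---|---|---|
| Local | 1 | $n-1$ | $\Omega(D\log D)$ | $\Omega(2^D)$ |
| Robust shuffle | 1 | $2n/3$ | $\Omega(\sqrt D)$ | $\Omega(2^{D/2})$ |
| Shuffle (Bitansky et al.) | 1 | none | $O(\log D)$ | $O(D)$ |
| Shuffle (Beimel et al.) | 2 | fewer than $n/2$, semi-honest | $O(\log D)$ | $O(D)$ |
| **Fixed-size shuffle** | **1** | **$n-1$, malicious** | $O(\log D)$ | $O(D)$ |
| Curator | n/a | $n-1$ | $O(\log D)$ | $O(D)$ |

The robust shuffle bounds rest on the fact that an attacker can add messages to a shuffled output after seeing it. With a fixed size, the attacker's messages must be sent beforehand, and they decide which information is destroyed.

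## Conclusion

Dummy padding, completed by random dropping, turns a shuffler into a substitute for the trusted curator. Three limitations remain. The cost is polynomial in $1/\eta$ and not in $\log(1/\eta)$. Users send many values to one dimension, and we do not know whether one value per user and dimension suffices. Finally, a malicious or absent user can spoil the output, although not anyone's privacy.

## Related Works

### Shuffle Model

Ishai et al. (2006) computed sums securely over anonymous channels, and our parity blocks are in the spirit of their additive shares. Halevi et al. (2023) studied what can be computed from such sums. Even their robust notion lets a coalition evaluate the function at every choice of its own inputs. Bitansky et al. (2025) proved statistical universality against the analyzer alone. Beimel et al. (2020) proved two-round universality with an honest majority, together with one-round impossibility results under collusion. Balcer et al. (2021) introduced robust shuffle privacy, and Cheu and Ullman (2021) proved the exponential lower bounds above.

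### Shufflers That Add or Remove Messages

Prochlo (Bittau et al. 2017) discards rare reports. Murakami, Sei, and Eriguchi (2025) let the shuffler sample messages and add a random number of dummies. This makes frequency estimation immune to collusion. Their sampling rate and dummy counts do not depend on the load, and the dummies supply the noise. The dependence on the load that we exploit comes from Liu et al. (2021).

### Secure Computation

Our gate is an $n$-party form of the functionality $x_1x_2x_3+z_1+z_2+z_3$ used in two-round secure computation (see Garg, Ishai, and Srinivasan 2018). The label transfer is the privacy amplification method of Brassard, Crépeau, and Wolf (2003). Evaluating an encoded function once through oblivious transfer goes back to Yao and to Kilian (1988); see also Goldwasser, Kalai, and Rothblum (2008). Our tests adapt cut-and-choose and the watchlists of Ishai, Prabhakaran, and Sahai (2008) to users who receive nothing. Two non-colluding servers can evaluate general functions if one of them garbles the circuit (Naor, Pinkas, and Sumner 1999). Our shuffler does no work that depends on the function.

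## Appendix

### Proof of Proposition 1

In case (a), let the other users send $N$ known values to every dimension. No dummy is added, and the analyzer subtracts the known values. In case (b), let the other users send nothing, so that nothing is dropped. In both cases the analyzer recovers the multiset sent by user $i$, which must therefore be $(\epsilon,\delta)$-DP. A local protocol can collect these multisets and run the shuffler itself. ∎

### Proof of Theorem 2

**(a)** The dimension receives $N+1-n+\sum_i\beta_i$ values. If some $\beta_i$ is 0, nothing is dropped. At most $n-1$ dummies are added, and none equals 1 except with probability $\xi$. If all $\beta_i$ are 1, exactly one message is dropped. It is one of the $F$ copies of $a$ except with probability $n(R+1)/(N+1)\le\xi$.

Outside these events, $C$ equals $a(F-\prod_i\beta_i)$ plus the number of ones in the blocks. Since $F-1\ge3N/4$ and $nR\le N/4$, we get $\hat a=a$, and (1) follows. The number of messages from a user depends only on its load bit and on whether it is the designated holder.

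**(b)** Given the gate inputs of user $i$, the dimensions are independent. So it suffices to simulate one gate with error $2\xi$. If $i$ holds a non-constant switch, its pair is $(1,0)$. The simulator then sets $c=0$ and samples the output exactly from the switch.

Otherwise, write $(\beta,s)$ for the pair of user $i$. All messages other than its block and its extra zero form a fixed multiset. Let $L$ be the size of this multiset plus $R$.

*Without the extra zero.* Run the shuffler on these $L$ messages. Its output consists of $J$ block values and a multiset $U$ of other values, including dummies. The law of $(J,U)$ does not depend on $s$.

Given $(J,U)$, let $\Pi^s_J$ be the law of the histogram of the surviving block values. Let $\Pi_J$ be the multinomial law of $J$ samples from $\pi$. Because $\pi(1)=1/2$, any $R-1$ block values are independent samples from $\pi$. Hence $\Pi_J^s=\Pi_J$ for $J<R$. For $J=R$, it is $\Pi_R$ conditioned on the number of ones having parity $s$, an event of probability $1/2$.

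*With the extra zero.* We couple the two runs. If $L<N$, the zero replaces the last dummy. If $L\ge N$, then with probability $N/(L+1)$ it replaces a uniformly random element of the output, and otherwise it is dropped. This is the correct law, by the reservoir sampling identity.

If the replaced element belongs to $U$, call its value $y$. Set $c=1$ if this happens with $y=1$, and $c=0$ otherwise. The simulator samples $J$, $U$ and the replacement, none of which depends on $(\beta,s)$. It then receives $s'=s+c\beta$ and outputs $U$ together with a sample from $\Pi_J^{s'}$.

This is exact if $\beta=0$ or if nothing is replaced. A block value is replaced with probability at most $R/N\le\xi$. In the remaining case, the error is the distance between $\Pi^s_J+e_0$ and $\Pi_J^{s+c}+e_y$, where $e_y$ is the histogram of the single value $y$.

The density of $\Pi_J+e_y$ with respect to $\Pi_{J+1}$ is the number of occurrences of $y$ divided by $(J+1)\pi(y)$. Its variance is at most $1/((J+1)\pi(y))\le2b/(J+1)$. So $\Pi_J+e_y$ is within $\frac12\sqrt{2b/(J+1)}$ of $\Pi_{J+1}$. The same holds for $y=0$, and therefore $\Pi_J+e_0$ and $\Pi_J+e_y$ are within $\sqrt{2b/(J+1)}$.

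For $J=R$, the two laws that we need arise from these by conditioning on the same event, namely that the number of ones has parity $s$. This event has probability $1/2$ under both, so the distance at most doubles. In all cases the error is at most $2\sqrt{2b/(J+1)}$.

If $L<N$, then $J=R$ and this is at most $3\sqrt{b/R}\le\xi$. If $L\ge N$, then $J$ is hypergeometric. Vandermonde's identity gives
$$\mathbb E\frac1{J+1}=\frac{\sum_j\binom{R+1}{j+1}\binom{L-R}{N-j}}{(R+1)\binom LN}\le\frac{\binom{L+1}{N+1}}{(R+1)\binom LN}=\frac{L+1}{(R+1)(N+1)}.$$
Whether a replacement occurs is independent of $J$. By Jensen's inequality, the average error is at most
$$\frac N{L+1}\cdot2\sqrt{\frac{2b(L+1)}{(R+1)(N+1)}}\le2\sqrt{\frac{2b}{R+1}}\le\xi.$$
The total error per gate is at most $2\xi$. ∎

### Proof of Lemma 3

Summing the outputs (1) over the gates of an entry gives the first claim. For that entry, the bits $s_{i,g}+c_g\beta_{i,g}$ are uniform subject to their sum. The sum is the entry of $Z_i$ plus $\sum_gc_g\beta_{i,g}$. Each $\beta_{i,g}$ is a monomial of degree at most 3 in $w_i$. ∎

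### Proof of Lemma 4

The gates for $\alpha$ output $u_{v_\alpha}$, with seal bits added if $v_\alpha$ is sealed. The analyzer thus obtains every label $\theta_{\alpha,v_\alpha}$. Their sum is the encoding of $\varphi(v)$, which proves (a). Part (b) is immediate from the construction.

For (c), consider a gate in which $i$ is not the offering user. The $c$-view there is a constant, an open bit of $i$, or a bit $p_o+c_gv_\alpha$. The bits of the last kind make up the vectors $p+Av$.

Now let $i$ be the offering user, and fix all its parameters and fields. In the $o$-th gate for $\alpha$, the view is $u_{0,o}$ if $c_g=0$ and $u_{1,o}$ if $c_g=1$. Let $v'_\alpha$ be a majority value of these $\Lambda$ bits of $c$. Then at least $\Lambda/2$ coordinates of $u_{1-v'_\alpha}$ are unseen.

The corresponding columns of $Q$ have rank $h'$ except with probability $2^{h'-\Lambda/2}\le\zeta$. In that case the published vector for the label $\theta_{\alpha,1-v'_\alpha}$ is uniform and independent of the rest of the view. The view can therefore be simulated from the labels $\theta_{\alpha,v'_\alpha}$. These are uniform subject to their sum, which is the encoding of $\varphi(v')$. Lemma 1 simulates this sum from $\varphi(v')$. ∎

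### Proof of Theorem 3

**Parameters.** Choose $B=O(h+\log(1/\eta))$ with $\sqrt{2^h(7/8)^B}\le\eta/6$. Let $m$ be the least power of two that is at least $12nB/\eta$. This fixes the number of argument bits of all offers. Choose $\zeta$ so that the error in Lemma 4 is at most $\eta/6$.

The functions $\mathsf{Test}$ and $\mathsf{Use}$ are polynomials of degree at most 4 in polynomially many bits, so they have polynomial size. They determine the lengths of the seals. The function $\mathsf{Open}$ has only open arguments, so the lengths are not circular. It selects and adds parameters according to equality tests on $\sum_jq_j$, so it too has polynomial size. Hence the number of gates is polynomial.

**(a)** The analyzer first evaluates every $\mathsf{Open}_i$. For $t\in I_i$, every user $j\ne i$ has revealed $w_{j,t}$, its seal and $Z_{j,t}$. The analyzer can therefore evaluate $\mathsf{Test}_{i,t}$ and compute
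$$Z_{i,t}+T(w_{1,t},\dots,w_{n,t})=E_t+\sum_{j\ne i}Z_{j,t}.$$
This yields $\kappa_{i,t}$ for all $t\in I_i$, and then $\kappa'_{i,t^*}$ from $K_i$.

All $\tau_{j,t^*}$ and their seals are known. So $\mathsf{Use}_{i,t^*}$ yields $Z_{i,t^*}(1,y)$, where $y=\sigma+\tau_{t^*}=x+(\lambda_{j,t^*})_j$. By (2),
$$E_{t^*}(1,y)+\sum_iZ_{i,t^*}(1,y)=G\Big(\sum_jr_{j,t^*}\Big)(1,x),$$
which determines $f(x)$.

**(b)** By the construction for Lemma 3 and by Lemma 4(b), the load bits are functions of the $w_{i,t}$, the $\mu_i$ and fresh coins. The input $x_i$ enters only through $\sigma_i$, which affects no load bit.

**(c)** Fix $i$, $c$ and $x_i$. We drop the subscript $i$ from the variables of user $i$, so that $\sigma$, $\tau_t$ and $w_t$ now denote its own fields. Let $p_t$ and $p'_t$ be the seals of $w_t$ and $\tau_t$. By Lemmas 3 and 4, up to error $\eta/6$, it suffices to simulate:

- $q$, $\sigma$ and all $H_t$;
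- $Y_t=Z_t+g_t(w_t)$ for all $t$;
- $p_t+A_tw_t$ and $p'_t+A'_t\tau_t$ for all $t$;
- one value of each $\mathsf{Test}_t$, of each $\mathsf{Use}_t$ and of $\mathsf{Open}$.

The maps $g_t,A_t,A'_t$ and all evaluation points are determined by $c$. Let $w'_t=(r'_{j,t},\lambda'_{j,t})_{j\ne i}$ be the evaluation point of $\mathsf{Test}_t$, and put
$$\Delta_t(w)=g_t(w)+T(w,w'_t).$$
Call $t$ *bad* if $\Delta_t$ is not a constant function of $w$. The set of bad copies depends only on $c$. Since $q$ is uniform, the values $t^*,\rho_1,\dots,\rho_m$ computed inside $\mathsf{Open}$ are uniform and independent. The simulator draws $q$, and we condition on it. Write $I=I_i$.

*Step 1: removing independent items.* Each of the following items carries a uniform pad that occurs in no other item, so it is independent noise:

- $p_t+A_tw_t$ for $t\in I\cup\{t^*\}$;
- $p'_t+A'_t\tau_t$ and $\mathsf{Use}_t$ for $t\ne t^*$;
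- $\mathsf{Test}_t$ for $t\notin I$.

Remove them. For $t\notin I\cup\{t^*\}$, the remaining items of copy $t$ are functions of $(w_t,Z_t,p_t,H_t)$. These variables occur in no other remaining item, so the simulator can draw them itself. The same holds for $H_{t^*}$. The items $p'_{t^*}$ and $p'_{t^*}+A'_{t^*}\tau_{t^*}$ can be generated from $\tau_{t^*}$. We are left with
$$\sigma,\quad\tau_{t^*},\quad(H_t,Y_t,\mathsf{Test}_t)_{t\in I},\quad Y_{t^*},\quad\mathsf{Use}_{t^*},\quad K.$$

*Step 2: removing the pads.* Let $y$ be the vector at which $\mathsf{Use}_{t^*}$ applies $Z_{t^*}$. Its $i$-th part is $\sigma+\tau_{t^*}=x_i+\lambda_{t^*}$. Its other parts $y_j$ are fixed by $c$ and $t^*$. Given the other remaining items, $K$ is equivalent to
$$\begin{aligned}V&=K+\mathsf{Use}_{t^*}+Y_{t^*}(1,y)+\sum_{t\in I}\big(\mathsf{Test}_t+H_t(Y_t)\big)\\&=g_{t^*}(w_{t^*})(1,y)+\sum_{t\in I}H_t(\Delta_t(w_t)).\end{aligned}\tag{3}$$
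The remaining $Y_t$, $\mathsf{Test}_t$ and $\mathsf{Use}_{t^*}$ carry the pads $Z_t$, $\kappa_t$ and $\kappa'_{t^*}$. They are therefore jointly uniform and independent of $\mu$, the $w_t$ and the $H_t$. By (3), they are also independent of
$$\big(\sigma,\ \tau_{t^*},\ (H_t)_{t\in I},\ V\big),$$
and it suffices to simulate this tuple. The pair $(\sigma,\tau_{t^*})$ is a bijective image of $(\mu,\lambda_{t^*})$. It is thus uniform and independent of $r_{t^*}$ and of $(w_t,H_t)_{t\in I}$.

*Step 3: the used copy is not bad.* Then $\Delta_{t^*}$ is a constant matrix $\Delta$. Put $x'_j=y_j+\lambda'_{j,t^*}$ for $j\ne i$, which does not depend on $x_i$. By (2),
$$g_{t^*}(w_{t^*})(1,y)=G\Big(r_{t^*}+\sum_{j\ne i}r'_{j,t^*}\Big)(1,x_i,x'_{-i})+\Delta(1,y),$$
with $x_i$ placed in the $i$-th position. The argument of $G$ is uniform and independent of $(\sigma,\tau_{t^*})$ and of the test copies. By Lemma 1, the first term can be sampled from $f(x_i,x'_{-i})$. The simulator draws $(\sigma,\tau_{t^*})$, which determines the second term, and draws the sum over $I$ in (3) itself. This case is exact.

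*Step 4: at least $B$ test copies are bad.* A nonzero polynomial function of degree at most 3 over $\mathbb F_2$ equals 1 on at least $1/8$ of its inputs. This is the minimum distance of the Reed–Muller code. Apply it to a non-constant entry of $\Delta_t$ and to that entry plus 1. For bad $t$, it shows that $\Delta_t(w_t)$ takes each value with probability at most $7/8$.

Hence $(\Delta_t(w_t))_{t\in I}$ takes each value with probability at most $(7/8)^B$. The maps $(H_t)_{t\in I}$ together form a uniformly random linear map on this tuple. By Lemma 2, the sum in (3) is within $\eta/6$ of uniform, jointly with these maps. The sum and the maps are independent of $\mu$ and $w_{t^*}$. So the simulator can output a uniform $V$, and it needs no information about $x_i$.

*Step 5: the remaining case is rare.* Suppose there are $k\ge1$ bad copies. Then $t^*$ is bad with probability $k/m$. Given this, the number $W$ of bad copies in $I$ is $\mathrm{Bin}(k-1,1/n')$. Since $\mathbb E[1/(W+1)]\le n'/k$, Markov's inequality gives $\Pr[W<B]\le Bn'/k$. So neither Step 3 nor Step 4 applies with probability at most $Bn'/m\le\eta/6$.

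The three errors sum to at most $\eta/2$. ∎

### Proof of Theorem 1

Let $x_i$ consist of the data of user $i$ and a uniform share of the coins of $\mathcal M$. Let $f$ run $\mathcal M$ on the data, with the XOR of the shares as coins. Its formulas have size $O(nS)$. Apply Theorem 3, and let $d$ be the number of gates. Realize the gates by Theorem 2 with $\xi=\eta/(4d)$. Since $R+1\le11b/\xi^2$, the choice $P=\lceil11n/\xi^3\rceil$ meets its hypotheses, and $d\le P$.

In an honest run, all gates are correct except with probability $2d\xi\le\eta$. The output then equals $f(x)$, which has law $\mathcal M(X)$. This proves part 1.

By Theorems 2(a) and 3(b), the indexes have the same law for every $x$, coin shares included. So they are independent of $f(x)$, and part 3 follows.

For part 2, fix $i$ and the other users' messages, and compose the simulators of Theorems 2(b) and 3(c). The result draws $x'_{-i}$ independently of $x_i$, receives $f(x_i,x'_{-i})$, and is within $\eta$ of the real view. The coin share of user $i$ is uniform. So the value received is a sample of $\mathcal M$ on the data of user $i$ and the data in $x'_{-i}$.

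For each fixing of the simulator's coins, the simulated view is therefore a post-processing of an $(\epsilon,\delta)$-DP mechanism. Averaging over these coins preserves the guarantee. Passing to the real view on both sides of Definition 1 adds $(1+e^\epsilon)\eta$ to $\delta$. ∎

### Proof of Corollary 1

For selection, use report-noisy-max. Add independent two-sided geometric noise of scale 2 to each coordinate count, and output the first largest result. This mechanism is $(1,0)$-DP. With $n=O(\log D)$ users, Hoeffding's inequality and a union bound make all sampling errors and all noise values smaller than $n/400$, except with probability $0.001$.

Each noise value can be sampled to within distance $1/\mathrm{poly}(D,n)$ by a lookup table on $O(\log(Dn))$ coins. Iterated addition and comparison have formulas of polynomial size. We thus get a finite mechanism of size $\mathrm{poly}(D)$ that is $(1,n^{-2}/2)$-DP and fails with probability at most $0.002$. Apply Theorem 1 with $b=2$, zero dummies, $N=2P$ and $\eta=n^{-2}/1000$.

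For parity learning, each user records which of the $2^D$ parities agree with its example, and the users run selection on these $2^D$ bits. ∎
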